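# SHARP SMOOTHNESS THRESHOLDS FOR LEAST SQUARES SPLINES WITH THE AGARWAL–STUDDEN KNOTS AND DESIGN

Claude

*Autonomous unpublished manuscript*

Let a response function $g$ on $[0,1]$ be estimated by a least squares spline of order $d\ge2$. Agarwal and Studden obtained the asymptotic integrated mean square error (IMSE) for strictly positive knot and design densities, and minimized it. The minimizing densities vanish wherever $g^{(d)}$ does. We determine what these densities, computed from the true $g^{(d)}\not\equiv0$, actually achieve. They attain the nominal minimum for every $g$ of Hölder smoothness $s>d$ if and only if $s\ge 8d^2-4d-7/4$. Their IMSE tends to zero for every such $g$ if and only if $s\ge 2d-7/4$, and below this value it can be unbounded. For cubic splines the thresholds are $110.25$ and $6.25$. Both come from matching upper and lower bounds, which also give the exact worst-case rate for every $s>d$.

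*Key words and phrases:* Optimal design, least squares estimator, knot placement, vanishing density, $B$-splines, lower bound.

**1. Introduction.** Suppose that $n$ observations
$$y_i=g(x_i)+\varepsilon_i,\qquad x_i\in[0,1],$$
are taken, with uncorrelated errors of mean zero and variance $\sigma^2>0$. The empirical distribution $\mu_n$ of the $x_i$ is the design. Let $\hat g$ be the least squares estimator (LSE) among splines of order $d\ge2$ with $k$ given knots. For a continuous strictly positive weight $f$, write $\|u\|_f^2=\int_0^1u^2f\,dx$ and
$$\mathrm{IMSE}=E\|\hat g-g\|_f^2=V+B,$$
where $V$ is the integrated variance and $B$ the integrated squared bias. Throughout, $\varphi=g^{(d)}$ is continuous and not identically zero.

Agarwal and Studden (1980) placed the knots and the observations according to continuous, strictly positive densities $p$ and $h$. Their Theorem 3.1 gives
$$\mathrm{IMSE}\sim\frac{k\sigma^2}{n}\int\frac{fp}{h}\,dx+\frac{b}{k^{2d}}\int\frac{f\varphi^2}{p^{2d}}\,dx. \tag{1.1}$$
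Here $b=\int_0^1(B_d/d!)^2dx$, and $B_d$ is the Bernoulli polynomial. Their Theorem 3.2 minimizes the right side over $k$, $p$ and $h$. The minimizing $p$ and $h$ contain positive powers of $|\varphi|$, so the first theorem applies to the solution of the second only when $\varphi$ has no zero. For linear splines this excludes every curve with an inflection point, including the example in their paper.

We ask how far (1.1) extends to its own minimizer. Both integrands stay bounded there, so one might expect positivity to be a mere convenience. In fact it can be dropped for all responses of a given smoothness precisely when that smoothness is at least $8d^2-4d-7/4$. Under the original assumption $g\in C^d[0,1]$, the IMSE need not even be bounded.

The later theory of regression splines in Zhou, Shen and Wolfe (1998) and Huang (2003) works with design densities bounded away from zero. Antoniadis, Pensky and Sapatinas (2014) find minimax rates for a design density with finitely many zeros of prescribed type, and Abramowicz and Seleznjev (2011) treat generating densities adapted to an isolated singularity. In our problem the zeros are arbitrary, and the knots, the design and the response degenerate together.

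In approximation theory, knot placement by a power of $|\varphi|$ goes back to Dodson (1972), de Boor (1973) and Burchard (1974). Barrow and Smith (1978) found the sharp $L_2$ constant for free knots. It is known that vanishing mesh densities cause trouble, and it is customary to regularize them (Huang and Russell (2011)). We know of no earlier determination of the smoothness at which regularization becomes unnecessary, or of the loss below that smoothness.

Section 2 collects facts about splines. Section 3 states the results for the LSE, and Section 4 gives bounds that depend on the knots alone. An elementary example appears in Section 5. The theorems are proved in Section 6.

**2. Splines and polynomials.** Let $0=\xi_0<\xi_1<\dots<\xi_{k+1}=1$ and $I_i=[\xi_i,\xi_{i+1})$ for $0\le i\le k$, the last interval being closed. Let $\tilde I_i$ be the closure of the union of the $I_j$ with $|j-i|<d$. The space $S$ consists of the functions in $C^{d-2}[0,1]$ that are polynomials of degree less than $d$ on each $I_i$.

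The $B$-splines $N_1,\dots,N_{k+d}$ are nonnegative, sum to one and form a basis of $S$. Only $N_{i+1},\dots,N_{i+d}$ are nonzero on $I_i$, and their supports lie in $\tilde I_i$. For $z=\sum a_jN_j$, the coefficient formula of de Boor and Fix (1973) and Markov's inequality give
$$|a_j|\le C_d\,\bigl(|\operatorname{supp}N_j|/|I_i|\bigr)^{d-1}\sup_{I_i}|z|\qquad\text{if } I_i\subset\operatorname{supp}N_j. \tag{2.1}$$
Take the longest such $I_i$ for each $j$, and extend the coefficient functionals by the Hahn–Banach theorem. This yields the familiar local projector $Q$ from $C[0,1]$ onto $S$, with $\sup_{I_i}|Qu|\le C_d\sup_{\tilde I_i}|u|$. Subtracting a Taylor polynomial gives, for arbitrary knots,
$$\sup_{I_i}|g-Qg|\le C_d|\tilde I_i|^{d-1}\int_{\tilde I_i}|\varphi|\,dx. \tag{2.2}$$

We also use the Remez inequality (see Borwein and Erdélyi (1995)). If $P$ has degree less than $d$, and $E$ is a subset of positive measure of an interval $I$, then
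$$\sup_I|P|\le(4|I|/|E|)^{d-1}\sup_E|P|. \tag{2.3}$$

**3. IMSE of the LSE at the minimizing densities.** Put $\gamma=4/(4d+1)$. The minimizer of (1.1), with $k$ rounded to an integer, is
$$p=\beta f^{\gamma/4}|\varphi|^\gamma,\qquad h=\alpha f^{(2d+1)/(4d+1)}|\varphi|^{\gamma/2},\qquad k=\Bigl\lfloor\beta^{-1}(2bdn\alpha/\sigma^2)^{1/(2d+1)}\Bigr\rfloor, \tag{3.1}$$
where $\alpha$ and $\beta$ make $h$ and $p$ probability densities. The nominal minimum is
$$W_n=\frac{(2d+1)b}{\alpha}\left(\frac{\sigma^2}{2bd\alpha n}\right)^{2d/(2d+1)}.$$
Let $H$ and $H_n$ be the distribution functions of $h$ and $\mu_n$. The knots and design are required to satisfy
$$\int_0^{\xi_i}p\,dx=\frac{i}{k+1}, \tag{3.2}$$
$$\sup_x|H_n(x)-H(x)|\le 1/n. \tag{3.3}$$
They may be selected by any fixed convention that uses only $n,k,p,h$. For instance, the $x_i$ may be the $(i-\frac12)/n$ quantiles of $h$. We call (3.1)–(3.3) *the rule*.

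Let $s=d+m$ with $m>0$, and let $m'$ be the largest integer less than $m$. Denote by $\|\varphi\|_{(m)}$ the sum of $\max_{j\le m'}\|\varphi^{(j)}\|_\infty$ and the Hölder seminorm of $\varphi^{(m')}$ of order $m-m'$. Define
$$\mathcal C^s=\{g:0<\|\varphi\|_{(m)}<\infty\},\qquad G(s,L)=\{g:\|\varphi\|_{(m)}\le L,\ \|\varphi\|_\infty\ge1/L\},$$
and
$$r(s)=\frac{4d+1}{4d+2}\cdot\frac{4s-8d+7}{4s+1}.$$
The symbol $\asymp$ means that the ratio is bounded above and below by positive constants.

THEOREM 3.1. *Let $d\ge2$ and $s>d$, and let the LSE be used with the rule.*

(A) *For every $g\in\mathcal C^s$,*
$$\mathrm{IMSE}=(1+o(1))W_n+o(n^{-r(s)}).$$

(B) *For every positive sequence $\epsilon_n\to0$ there is a $g\in\mathcal C^s$ such that*
$$\limsup_{n\to\infty}\frac{B}{\epsilon_n\,n^{-r(s)}}=\infty.$$
*The zeros of its $d$th derivative accumulate only at $x=1$.*

THEOREM 3.2. *Under the same assumptions, for every sufficiently large $L$ and as $n\to\infty$,*
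$$\sup_{g\in G(s,L)}\mathrm{IMSE}\asymp n^{-2d/(2d+1)}+n^{-r(s)}.$$

The function $r$ is increasing. It vanishes at $2d-7/4$ and equals $2d/(2d+1)$ at $8d^2-4d-7/4$. Theorem 3.1 therefore gives the following, endpoints included.

COROLLARY 3.3. *Let $d\ge2$ and $s>d$, and let the LSE be used with the rule.*

(i) *$\mathrm{IMSE}/W_n\to1$ for all $g\in\mathcal C^s$ if and only if $s\ge8d^2-4d-7/4$. Otherwise the ratio is unbounded for some $g\in\mathcal C^s$.*

(ii) *$\mathrm{IMSE}\to0$ for all $g\in\mathcal C^s$ if and only if $s\ge2d-7/4$. Otherwise the IMSE is unbounded for some $g\in\mathcal C^s$.*

REMARK 3.1. The exponent has the following explanation. The narrowest bump of bounded Hölder norm that can carry $p$-mass $1/k$ has width of order $w=k^{-1/(1+m\gamma)}$. Inside a long knot interval it causes an error of order $w^{m+1}$. A suitable chain of further bumps makes least squares magnify this error by $w^{-1/4}$. Extrapolation from a last bump of width $w$ multiplies it by $w^{1-d}$. The square of the product is of order $n^{-r(s)}$.

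REMARK 3.2. Neither theorem of Agarwal and Studden is contradicted. If $|\varphi|$ is replaced by $|\varphi|+\eta$ in (3.1), with $\eta>0$ fixed, then (1.1) applies, and the resulting constant tends to that of $W_n$ as $\eta\to0$. Corollary 3.3(i) says when these two limits may be interchanged. Our results concern the true $\varphi$. We make no claim about their sequential procedure, in which $\varphi$ is estimated.

**4. Bounds depending on the knots alone.** Part of the loss is shared by all estimators with values in $S$, including the bias minimizing estimator of Agarwal and Studden. Whatever the design, such an estimator has $\mathrm{IMSE}\ge E_k(g)^2$, where $E_k(g)=\min_{z\in S}\|g-z\|_f$. In this section we allow any exponent $0<\gamma\le1/d$ and take
$$p\propto f_0|\varphi|^\gamma, \tag{4.1}$$
with $f_0$ continuous and strictly positive.

THEOREM 4.1. *Let $d\ge2$, and let the knots satisfy* (3.2) *with the density* (4.1).

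(A) *For $s=d+m>d$ and sufficiently large $L$, as $k\to\infty$,*
$$\sup_{g\in G(s,L)}E_k(g)\asymp k^{-d}+k^{-(m+1)/(1+m\gamma)}.$$

(B) *Let $X$ be the set of $g\in C^d[0,1]$ for which $\varphi\not\equiv0$ has a zero, with the $C^d$ topology. For all $g$ in a dense $G_\delta$ subset of $X$, $\limsup_k k^{1+\epsilon}E_k(g)=\infty$ for every $\epsilon>0$.*

Thus the order $k^{-d}$ holds uniformly exactly when $m(1-d\gamma)\ge d-1$. For the knots (3.1) this means $s\ge4d^2-2d-1$. For the Barrow–Smith exponent $2/(2d+1)$ it means $s\ge2d^2-1$. For the exponent $1/d$ of de Boor (1973), no finite $s$ suffices. Part (B) shows that failure of the rule is typical in $X$, in the sense of Baire category.

**5. An example.** Take $f\equiv1$ and $g(x)=(x-\frac12)_+^s$, with $s=d+m>d$, and apply the rule. With $w=k^{-1/(1+m\gamma)}$ we have $\xi_1-\frac12\asymp w$ and $H(\xi_1)\asymp(w/k)^{1/2}$. The spline $z=(\xi_1-x)_+^{d-1}$ satisfies
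$$\|z\|_f\asymp1,\qquad\int z^2d\mu_n\le Cw^{2d-2}(w/k)^{1/2}.$$
Complete a multiple of $z$ to an orthonormal basis of $S$ in $L_2(\mu_n)$. Since $nV/\sigma^2$ is the sum of the squared $f$-norms of the basis elements, for all large $n$
$$V\ge\frac{\sigma^2\|z\|_f^2}{n\int z^2d\mu_n}\ge c\,n^{-2(m+1)(4d+1)/\{(4s+1)(2d+1)\}}.$$
For linear splines and $g=(x-\frac12)^3_+$ this is of order $n^{-36/65}$, against the nominal $n^{-4/5}$. For cubic splines and $g=(x-\frac12)_+^5$ it is $n^{-68/189}$, against $n^{-8/9}$.

This argument shows failure for $s<4d^2-2d-1$. Reaching the true threshold requires the construction in Lemma 6.4. The thresholds for the usual orders are as follows.

| $d$ | IMSE tends to zero | $E_k=O(k^{-d})$ uniformly | $W_n$ is attained |
|---|---|---|---|
| 2 | 2.25 | 11 | 22.25 |
| 3 | 4.25 | 29 | 58.25 |
| 4 | 6.25 | 55 | 110.25 |

**6. Proofs of theorems.** We begin with the upper bounds, and let $g\in G(s,L)$. The constants in $\lesssim$ and $\asymp$, and the meaning of "large $n$", are uniform over this class. Statements involving $o(\cdot)$ refer to a fixed $g$. Put
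$$w=k^{-1/(1+m\gamma)},\qquad \rho_i=\max_{\tilde I_i}p,\qquad e=g-Qg,$$
so that $w^{m\gamma}=1/(kw)$. Call the index $i$, or the interval $I_i$, *high* if $\rho_i\ge C_0/(kw)$, and *low* otherwise.

LEMMA 6.1. *Let $p$ be any density* (4.1). *If the constant $C_0$ is large enough, there are $\lesssim1/w$ low indices, and*
$$|I_i|\asymp|\tilde I_i|\asymp\frac1{k\rho_i}\lesssim w,\qquad\sup_{I_i}|e|\lesssim k^{-d}\rho_i^{1/\gamma-d}\qquad(i\text{ high}), \tag{6.1}$$
$$\sup_{I_i}|e|\lesssim|\tilde I_i|^{d-1}w^{m+1}\qquad(i\text{ low}). \tag{6.2}$$

PROOF. We first show that, for a closed interval $J$ and $\epsilon=\max_J|\varphi|$,
$$\int_J|\varphi|^\gamma dx\gtrsim\epsilon^\gamma\min(|J|,\epsilon^{1/m}). \tag{6.3}$$
Choose a subinterval $J'$ of length $\min(|J|,c\epsilon^{1/m})$ containing a maximum point. For small $c$, the function $\varphi$ is within $\epsilon/8$ of a polynomial of degree at most $m'$ on $J'$. By Markov's inequality, that polynomial has modulus at least $7\epsilon/16$ on a fixed fraction of $J'$. This proves (6.3).

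Taking $J=[0,1]$ shows that $p\asymp|\varphi|^\gamma\lesssim1$. Taking $J=\tilde I_i$ then gives
$$\rho_i\min\bigl(|\tilde I_i|,\rho_i^{1/(m\gamma)}\bigr)\le C/k.$$
Choose $C_0>\max(C,1)$. For high $i$ we have $\rho_i^{1+1/(m\gamma)}\ge C_0/k$, and hence $\rho_i|\tilde I_i|\le C/k$. For every $i$, (3.2) gives $\rho_i|I_i|\ge1/(k+1)$. This proves the assertions about lengths. It also shows that low intervals have length $\gtrsim w$, which bounds their number.

Finally, $\int_{\tilde I_i}|\varphi|\lesssim\rho_i^{1/\gamma-1}/k$, and (2.2) gives the bounds on $e$. □

From now until the proof of Theorem 4.1, the rule is in force. Thus $1/\gamma=d+\frac14$, $h\asymp p^{1/2}$ and $n\asymp k^{2d+1}$. Put
$$\kappa=k^{1/2}w^{3/2-2d},\qquad\Omega=w^{2m+7/2-2d}\asymp n^{-r(s)}.$$
Direct substitution, using $d\ge2$, gives
$$\kappa k^{-2d-1}=w^{2m+2},\qquad\kappa k^{-1/2}w^{2m+2}=\Omega,\qquad(kw)^{1/2}\le\kappa w^3,\qquad w^{2m+1}\le w^{3/2}\Omega. \tag{6.4}$$
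Write $\|u\|_i^2=\int_{I_i}u^2d\mu_n$ and $\|u\|_\mu^2=\sum_i\|u\|_i^2$.

LEMMA 6.2. *For large $n$ and every polynomial $P$ of degree less than $d$,*
$$\|P\|_i^2\asymp\mu_n(I_i)\sup_{I_i}P^2,\qquad\mu_n(I_i)\asymp k^{-1}\rho_i^{-1/2}\qquad(i\text{ high}), \tag{6.5}$$
$$\sup_{I_i}P^2\lesssim\kappa\|P\|_i^2\qquad(i\text{ low}). \tag{6.6}$$
*Consequently $\|z\|_f^2\lesssim\kappa\|z\|_\mu^2$ for $z\in S$, and the LSE is unique.*

PROOF. On $I_i$ we have $p\rho_i^{-1/2}\lesssim h\lesssim\rho_i^{1/2}$. Since $k^{-1}\rho_i^{-1/2}\gtrsim1/k$ is much larger than $1/n$, (3.3) gives $\mu_n(I_i)\gtrsim k^{-1}\rho_i^{-1/2}$. For high $i$ the reverse inequality follows from (6.1).

Let $P\not\equiv0$ and $t=c/(k\rho_i|I_i|)$. The subset of $I_i$ where $|P|\le t^{d-1}\sup_{I_i}|P|$ consists of at most $d$ intervals. By (2.3) it has length at most $4t|I_i|$. Its $\mu_n$-measure is therefore at most $Cck^{-1}\rho_i^{-1/2}+2d/n$, which is less than $\mu_n(I_i)/2$ for small $c$. Hence
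$$\|P\|_i^2\gtrsim k^{-1}\rho_i^{-1/2}(k\rho_i|I_i|)^{2-2d}\sup_{I_i}P^2.$$
For high $i$ this gives (6.5). For low $i$, use $|I_i|\le1$ and $\rho_i\lesssim1/(kw)$ to get (6.6).

For high $i$ we also obtain $\int_{I_i}P^2f\lesssim\rho_i^{-1/2}\|P\|_i^2$, and $\rho_i^{-1/2}\lesssim(kw)^{1/2}\le\kappa$. The last assertion follows. □

Let $\Pi$ be the orthogonal projection onto $S$ in $L_2(\mu_n)$, so that $B=\|g-\Pi g\|_f^2$. For integers $j$ put
$$D(j)=\bigl(\operatorname{dist}(j,\{\text{low indices}\})-d\bigr)_+,$$
with $D=\infty$ if there is no low index.

The next lemma adapts the exponential weight argument of Combes and Thomas (1973); compare Demko (1977) for spline projections. The weight is held constant near the low intervals, where no decay is available.

LEMMA 6.3. *There is a constant $\theta\in(0,1)$ such that, for every bounded $u$ and every $i$,*
$$\|\Pi u\|_i^2\lesssim\bigl(1+\theta^{D(i)}/w\bigr)\max_j\|u\|_j^2.$$
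*Moreover $\sum_j\theta^{D(j)}\lesssim1/w$.*

PROOF. The second assertion follows from the count of low indices. For the first, fix $i$ and put
$$\chi_j=\max\bigl(\theta^{|j-i|},\theta^{D(i)+D(j)}\bigr).$$
Then $\chi_i=1$ and $\theta\le\chi_{j+1}/\chi_j\le1/\theta$. If $D(j)=0$, then $|j-i|\ge D(i)$, so $\chi_j=\theta^{D(i)}$. Thus $\chi$ is constant on $\{D=0\}$.

Write $z=\Pi u=\sum a_jN_j$ and $z^*=\sum\chi_ja_jN_j$. On a low interval $I_l$ we have $z^*=\chi_lz$ exactly. On a high interval, (2.1), (6.1) and (6.5) give
$$\|z^*-\chi_lz\|_l\le C(\theta^{-d}-1)\chi_l\|z\|_l\le\tfrac12\chi_l\|z\|_l,$$
provided $\theta$ is close enough to one. The normal equation $\int zz^*d\mu_n=\int uz^*d\mu_n$ now yields
$$\tfrac12\sum_l\chi_l\|z\|_l^2\le\tfrac32\sum_l\chi_l\|u\|_l\|z\|_l.$$
By the Cauchy–Schwarz inequality, $\sum\chi_l\|z\|_l^2\le9\sum\chi_l\|u\|_l^2$. Since $\sum\chi_l\lesssim1+\theta^{D(i)}/w$, the lemma follows. □

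PROOF OF THEOREM 3.1A AND OF THE UPPER BOUND IN THEOREM 3.2. Every $g\in\mathcal C^s$ lies in some $G(s,L)$. Write $e=e_1+e_2$, where $e_1$ is the restriction of $e$ to the high intervals. Then
$$g-\Pi g=R+(e_2-\Pi e_2),\qquad R=e_1-\Pi e_1.$$

*Bias from the low intervals.* By the Cauchy–Schwarz inequality,
$$\mu_n(I_i)\lesssim\bigl(|I_i\cap\{p>0\}|/k\bigr)^{1/2}+1/n.$$
So $\tau_n=k^{1/2}\max_i\mu_n(I_i)$ is uniformly bounded. For fixed $g$ it tends to zero, because for every $t>0$
$$|I_i\cap\{p>0\}|\le|\{0<p<t\}|+1/(tk).$$
Since $\sum|\tilde I_i|\le2d$, (6.2) gives $\|e_2\|_\mu^2\lesssim\tau_nk^{-1/2}w^{2m+2}$. Lemma 6.2 and (6.4) then give
$$\|e_2-\Pi e_2\|_f^2\lesssim w^{2m+2}+\tau_n\Omega. \tag{6.7}$$

*Bias from the high intervals.* By (6.1) and (6.5), $\|e_1\|_j^2\lesssim k^{-2d-1}$ for all $j$. Lemmas 6.2 and 6.3 therefore give $R^2\lesssim\kappa k^{-2d-1}/w=w^{2m+1}$ on the low intervals, and
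$$\sup_{I_i}R^2\lesssim k^{-2d}\rho_i^{1/2}\bigl(1+\theta^{D(i)}/w\bigr)\qquad(i\text{ high}). \tag{6.8}$$
Call a high index *remote* if $\theta^{D(i)}\le w$. For high $i$ we have $|I_i|\rho_i^{1/2}\lesssim k^{-1}(kw)^{1/2}$. Hence the high intervals that are not remote contribute
$$\lesssim k^{-2d-1}(kw)^{1/2}w^{-2}\le w^{2m+3}$$
to $\|R\|_f^2$.

On each remote interval let $F_n$ equal the average of $k^{2d}R^2f$ over that interval, and let $F_n=0$ elsewhere. We have shown that
$$\|R\|_f^2=k^{-2d}\int_0^1F_n\,dx+O(w^{2m+1}),\qquad F_n\lesssim\rho_i^{1/2}\lesssim1\ \text{ on }I_i. \tag{6.9}$$
With (6.7), this gives $B\lesssim k^{-2d}+\Omega$ uniformly.

*The bias constant.* Fix $g$. If $p(x)=0$, then $F_n(x)\to0$ by (6.1), (6.9) and the continuity of $p$.

Suppose $0<x<1$ and $p(x)>0$. For large $n$, the intervals in some fixed neighborhood of $x$ have $D\ge c(x)k$, and so are remote. Let $x\in I_i$, put $\delta=1/(kp(x))$, and define
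$$R_n(y)=\delta^{-d}R(\xi_i+\delta y).$$
The rescaled knots converge to the integers. By (6.8), $R_n$ is eventually bounded on each compact set, by a constant independent of that set. Near $x$, $R$ is $g$ minus a spline. Hence $R_n$ differs from $\varphi(x)y^d/d!$ by a spline on the rescaled knots and a locally uniform $o(1)$.

Every subsequence therefore has a further subsequence converging locally uniformly to a bounded function $R_\infty$, and $R_\infty-\varphi(x)y^d/d!$ is a spline with integer knots. By (3.3), the rescaled design divided by $\delta h(x)$ converges vaguely to Lebesgue measure. Since $R$ is $\mu_n$-orthogonal to $S$, the limit $R_\infty$ is orthogonal to every cardinal $B$-spline $N(\cdot-j)$.

The function $\varphi(x)B_d(y-\lfloor y\rfloor)/d!$ has the same three properties. Its orthogonality follows from $\sum_jN(\cdot-j)=1$ and $\int_0^1B_d=0$. The difference of the two functions is thus $\sum c_jN(\cdot-j)$, where $(c_j)$ is bounded and is annihilated by convolution with the Gram sequence of $N$. The symbol of that sequence is a strictly positive trigonometric polynomial. It therefore has a summable convolution inverse, and all $c_j$ vanish.

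It follows that $F_n(x)\to bf(x)\varphi(x)^2/p(x)^{2d}$. Dominated convergence, (6.7) and (6.9) give
$$B=(1+o(1))\,bk^{-2d}\int_{p>0}\frac{f\varphi^2}{p^{2d}}\,dx+o(\Omega). \tag{6.10}$$

*The variance.* We have $V=(\sigma^2/n)\int Kf\,dx$, where $K$ is the sum of the squares of a $\mu_n$-orthonormal basis of $S$. If $U$ is a union of $q$ consecutive knot intervals, then
$$q-d+1\le\int_UK\,d\mu_n\le q+d-1. \tag{6.11}$$
Indeed, the integral is the trace of the form $z\mapsto\int_Uz^2d\mu_n$ on $S$. This form has eigenvalues in $[0,1]$ and rank at most $q+d-1$. It has eigenvalue one on the span of the $B$-splines vanishing outside $U$, of which there are at least $q-d+1$.

Use (6.11) with $q=1$, together with Lemma 6.2. The low intervals contribute $\lesssim\kappa$ in total to $\int Kf$, and a high interval contributes $\lesssim k\rho_i^{1/2}|I_i|$. Thus $V\lesssim k^{-2d}+w^{2m+2}$, which completes the uniform upper bound.

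For fixed $g$ and $t>0$, choose a finite union $E$ of closed intervals with $\{p\ge t\}\subset E\subset\{p>0\}$. The high intervals missing $E$ contribute $\lesssim k(t^{1/2}+o(1))$. On an interval meeting $E$, replacing $d\mu_n$ by $h\,dx$ changes the integral of a squared polynomial $P^2$ by $O(n^{-1}\sup_{I_i}P^2)$, by integration by parts. So, uniformly over these intervals,
$$\int_{I_i}Kf\,dx=\Bigl(\frac{f(\xi_i)}{h(\xi_i)}+o(1)\Bigr)\int_{I_i}K\,d\mu_n.$$
Group them into runs of about $k^{1/2}$ consecutive intervals, and apply (6.11) and (3.2). Their total is $k\int_Efp/h+o(k)$. Letting $t\to0$ gives
$$V=(1+o(1))\frac{k\sigma^2}{n}\int_{p>0}\frac{fp}{h}\,dx+O(w^{2m+2}).$$
Adding (6.10) and substituting (3.1) proves Theorem 3.1A. □

We turn to the lower bounds. The construction exploits the growth of spline interpolants on strongly graded meshes, a known phenomenon (see Marsden (1974)). Here the mesh and the weights must both be generated by $\varphi$, and least squares must be forced to behave like interpolation.

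Fix $\psi\in C^\infty(\mathbb R)$, positive on $(0,1)$ and zero elsewhere. A *bump* on an interval $Z$ is a nonzero multiple of $\psi$ rescaled to $Z$. The *mass* of $\varphi$ on a set is the integral of $f^{\gamma/4}|\varphi|^\gamma$ over it.

If $|Z|\ge w$, a bump on $Z$ of mass at most $1/k$ has height $\lesssim(kw)^{-1/\gamma}=w^m\le|Z|^m$. Any finite or countable sum of bumps on nonoverlapping intervals, with heights $\lesssim|Z|^m$, satisfies
$$\|\varphi\|_{(m)}\lesssim1. \tag{6.12}$$
This holds because each bump has bounded norm, its derivatives of order $j<m$ are $O(|Z|^{m-j})$, and any two points involve at most two bumps.

We now define a *block* of index $k$ on $[a,a+\Delta]\subset[\frac12,1]$. Let $\Gamma$ be a large constant depending on $\Delta$. For large $k$, define $M\ge2$ and $A_1,\dots,A_M$ by
$$A_M=w^{-1/4},\qquad A_{j+1}=A_j^{3/2},\qquad\Gamma\le A_1<\Gamma^{3/2}.$$
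Then $M=O(\log\log k)$. Put
$$\ell_j=A_j^{-1},\quad w_j=A_j^{-2},\quad\delta_j=\ell_jA_j^{1/(2d-2)}\quad(j<M),\qquad\ell_M=A_1w,\quad w_M=w.$$
Let $t_1=a+\Delta/2$ and $t_{j+1}=t_j+\delta_j$, and define
$$Z_0=[a,a+\Delta/8],\qquad Z_*=[a+\Delta/4,\,a+\Delta/4+w],\qquad Z_j=[t_j+\ell_j,\,t_j+\ell_j+w_j]\quad(1\le j\le M).$$
For large $\Gamma$ we have $3\ell_j\le\delta_j\le A_j^{-1/2}$. So $Z_j\subset(t_j,t_{j+1})$ for $1\le j<M$, and $Z_M$ lies to the left of $a+3\Delta/4$. Removing these intervals and the points $t_j$ leaves $O(M)$ gaps in the block, each of length at least $w$.

Suppose that the mass to the right of the block is a prescribed number $\nu\le k^{-4d}$. Place a bump of mass $k^{-4d}$ on each gap, and a bump $\varphi_*$ of mass $1/(2k+2)$ on $Z_*$. Then place bumps on $Z_0,\dots,Z_M$ so that each of
$$[a,t_1],\ [t_1,t_2],\ \dots,\ [t_{M-1},t_M],\ [t_M,1]$$
has mass exactly $1/(k+1)$. These last bumps have masses $\asymp1/k$. Take all bumps positive for now, and put
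$$g_*(x)=\frac1{(d-1)!}\int(x-t)_+^{d-1}\varphi_*(t)\,dt.$$

LEMMA 6.4. *Suppose $\varphi$ has total mass one, is nonzero almost everywhere, equals a bump of mass at least $\frac12$ on $[0,\frac12]$, and contains a block as above. Let the knots and design satisfy* (3.2) *and* (3.3)*, where $k$ is the index of the block and $n\ge k^{2d}$. For a suitable $\Gamma=\Gamma(\Delta)$ and all $k\ge k_0(\Delta)$,*
$$\|g_*-\Pi g_*\|_f^2\ge c(\Delta)\,\Omega.$$
*The constants do not depend on the rest of $\varphi$.*

PROOF. Implied constants may depend on $\Delta$ but not on $\Gamma$. We choose $\Gamma$ first and then take $k$ large.

The knots in $[a,1)$ are exactly $a,t_1,\dots,t_M$. Since $h\asymp p^{1/2}$ and $w\ge1/k$,
$$\mu_n(Z)\asymp(|Z|/k)^{1/2}\qquad\text{for }Z=Z_*,Z_0,\dots,Z_M. \tag{6.13}$$
By the Cauchy–Schwarz inequality and (3.3), the rest of $[a,1]$ has $\mu_n$-measure $\lesssim Mk^{-2d}$.

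We have $g_*(t_1)\asymp w^{m+1}$. Define
$$T_0=A_1g_*/g_*(t_1),\qquad T_j(x)=A_j\bigl((x-t_j)_+/\ell_j\bigr)^{d-1}\quad(1\le j\le M).$$
Then $T_1,\dots,T_M\in S$, and $T_{j-1}(t_j)=A_j$ for $1\le j\le M$. Both $T_0$ and $T_0'$ are $\lesssim A_1$.

Put $\zeta_j=A_j^{-1/3}$ for $j<M$ and $\zeta_M=A_1^{-1/3}$, so that $\sum\zeta_j\lesssim\Gamma^{-1/3}$. We claim that on $Z_j$, for $1\le j\le M$,
$$T_j=A_j(1+O(\zeta_j)),\qquad T_{j-1}=A_j(1+O(\zeta_j)),\qquad1+\sum_{i\le j-2}T_i\lesssim\zeta_jA_j, \tag{6.14}$$
$$\sum_{i\le j}T_i'\lesssim A_j/\ell_j. \tag{6.15}$$
The first relation in (6.14) holds because $w_j/\ell_j\le\zeta_j$. For $j\ge2$ the second holds because $\ell_j\le1/A_j$ and $\delta_{j-1}\ge A_j^{-2/3}$; for $j=1$ use the bound on $T_0'$. For the third, note that $x-t_i\lesssim\delta_i$ on $Z_j$ when $1\le i<j$. Thus $T_i\lesssim A_{i+1}$ there, and the sum is $\lesssim A_j^{2/3}$. Finally, (6.15) follows from $T_i'\le(d-1)T_i/\ell_j$ on $Z_j$ for $1\le i\le j$.

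Consider functions on $[a,1]$ of the form
$$v=T_0+P+\sum_{j=1}^Mc_jT_j,\qquad\deg P<d. \tag{6.16}$$
They have the following property.

(∗) *If $|P|\le1$ on $[a,1]$, and each $Z_j$, $1\le j\le M$, contains a point where $|v|\le\zeta_jA_j$, then $\frac12\le|c_j|\le2$ for all $j$.*

To see this, put $c_0=1$ and suppose the bounds hold before step $j$. Evaluation at the given point of $Z_j$, with (6.14), gives $c_j=-c_{j-1}+O(\zeta_j)$. Hence $\bigl||c_j|-1\bigr|\lesssim\Gamma^{-1/3}$, which closes the induction for large $\Gamma$.

We apply (∗) twice. First take $P=0$, and choose the $c_j$ successively so that $v$ vanishes at the left endpoint of each of $Z_1,\dots,Z_M$. Call this function $v_0$; the same formula defines it on $[0,1]$. It vanishes to the left of $Z_*$, and $T_0-v_0\in S$.

By (∗) and (6.15), $|v_0|\lesssim A_jw_j/\ell_j$ on $Z_j$. By (6.13), the contribution of $Z_j$ to $\|v_0\|_\mu^2$ is $\lesssim k^{-1/2}/A_j$ for $j<M$, and $\lesssim k^{-1/2}/A_1^2$ for $j=M$. The contribution of $Z_*$ is $\lesssim A_1^2(w/k)^{1/2}$. On all of $[0,1]$,
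$$\sum_{j<M}T_j\lesssim A_{M-1}^d=w^{-d/6},\qquad T_M\le w^{3/4-d}. \tag{6.17}$$
So the remaining set contributes $\lesssim Mk^{-2d}w^{3/2-2d}\le Mk^{-3/2}$. Altogether $\|v_0\|_\mu^2\lesssim k^{-1/2}/A_1$ for large $k$.

Now let $v=T_0-\Pi T_0$. It has the form (6.16) on $[a,1]$, and the least squares property gives
$$\|v\|_\mu^2\le\|v_0\|_\mu^2\lesssim k^{-1/2}/A_1. \tag{6.18}$$
On $Z_0$ we have $v=P$, and $h\gtrsim k^{-1/2}$ on the middle half of $Z_0$. By (3.3) and equivalence of norms on polynomials,
$$\int_{Z_0}P^2d\mu_n\gtrsim k^{-1/2}\max_{[0,1]}P^2.$$
Thus $|P|\le1$ for large $\Gamma$.

By (6.13) and (6.18), each $Z_j$ contains a point where $v^2\lesssim w_j^{-1/2}/A_1$. This bound equals $A_j/A_1$ for $j<M$ and $A_M^2/A_1$ for $j=M$. In both cases $|v|\le\zeta_jA_j$ at that point, for large $\Gamma$. So (∗) applies to $v$.

On the last eighth of the block, $|c_M|T_M\gtrsim A_1^{1-d}w^{3/4-d}$. By (6.17) the other terms of $v$ are $O(w^{-d/6})$, which is of smaller order. Therefore $\|v\|_f\ge c(\Delta)w^{3/4-d}$. Multiplying by $g_*(t_1)/A_1$ and squaring proves the lemma. □

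Changing the sign of $\varphi_*$ leaves $k$, $p$, $h$, and hence $\Pi$, unchanged. If $g_+$ and $g_-$ are the responses for the two signs, then $g_+-g_-=2g_*$ up to a polynomial of degree less than $d$. Therefore
$$\max_\pm\|g_\pm-\Pi g_\pm\|_f\ge\|g_*-\Pi g_*\|_f. \tag{6.19}$$

PROOF OF THE LOWER BOUND IN THEOREM 3.2. The term $n^{-2d/(2d+1)}$ comes from $\varphi\equiv1$ and Theorem 3.1A.

For the other term, let $k=\lfloor n^{1/(2d+1)}\rfloor$. Put one block of index $k$ on $[\frac12,1]$, with $\nu=0$, and a bump on $[0,\frac12]$ that brings the total mass to one. Then $\beta=1$ and $\alpha\asymp1$.

Multiplying $g$ by $\tau>0$ preserves $p$ and $h$, and multiplies the quantity rounded in (3.1) by $\tau^{2/(2d+1)}$. So for some $\tau\asymp1$ the rule selects exactly $k$ knots. By (6.12), both $\tau g_+$ and $\tau g_-$ lie in $G(s,L)$ for a fixed large $L$. By Lemma 6.4 and (6.19), one of them has $B\gtrsim\Omega\asymp n^{-r(s)}$. □

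PROOF OF THEOREM 3.1B. For $i\ge1$, put a block of index $k_i$ on $[1-2^{-i},1-2^{-i-1}]$. Denote its length by $\Delta_i$ and its value of $M$ by $M_i$. Choose the $k_i\ge k_0(\Delta_i)$ increasing so rapidly that
$$\nu_i:=\frac{M_{i+1}+1}{k_{i+1}+1}\le k_i^{-4d},\qquad\nu_0:=\frac{M_1+1}{k_1+1}\le\frac12,\qquad c(\Delta_i)\ge i\sup_{n\ge k_i}\epsilon_n.$$
Build block $i$ with $\nu=\nu_i$. Its own mass is $\nu_{i-1}-\nu_i$, so the mass to its right is indeed $\nu_i$. Put a bump of mass $1-\nu_0$ on $[0,\frac12]$.

Give the bumps $\varphi_*$ of the different blocks independent symmetric random signs. By (6.12), every resulting $g$ lies in $\mathcal C^s$, and the zeros of $\varphi$ accumulate only at one. The knots and designs do not depend on the signs.

The number $k$ in (3.1) takes every large integer value as $n$ increases. So for large $i$ it equals $k_i$ at some $n_i\asymp k_i^{2d+1}$. Condition on all signs except the $i$th. Lemma 6.4 and (6.19) show that, with probability at least $\frac12$,
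$$B\gtrsim i\,\epsilon_{n_i}n_i^{-r(s)}\qquad\text{at }n=n_i,$$
with a constant independent of $i$. By Fatou's lemma applied to the complements, infinitely many of these events occur with probability at least $\frac12$. Any such choice of signs proves the theorem. □

PROOF OF THEOREM 4.1. The upper bound in (A) is immediate from Lemma 6.1. For $\varphi\equiv1$ we have $E_k^2\gtrsim\sum|I_i|^{2d+1}\gtrsim k^{-2d}$.

Both remaining lower bounds use the following observation. If an interval $J$ has $\int_Jp<1/(k+1)$, then the interior of one of its halves contains no knot. Hence $E_k(g)\ge\omega_J(g)$, where $\omega_J(g)$ is the smaller, over the two halves, of the $L_2(f)$ distances from $g$ to the polynomials of degree less than $d$.

Suppose that on $J$ the function $\varphi$ consists of two bumps of height $\eta$ and width $v$, centered at the midpoints of the halves. On a half with midpoint $x_0$, $g$ is a polynomial of degree less than $d$ plus
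$$c\,\eta v\bigl\{(x-x_0)_+^{d-1}+O(v)\bigr\}.$$
Therefore $\omega_J(g)\ge c(J)\eta v$ for small $v$.

For (A), take a fixed bump on $[0,\frac12]$, and take $J=[\frac12,1]$, $v=cw$ and $\eta=v^m$. For small $c$ we have $\int_Jp<1/(k+1)$. Hence $E_k\gtrsim w^{m+1}$, as required.

For (B), let $U_j$ be the set of $g\in X$ for which there are $k\ge j$ and an interval $J$ with
$$\int_Jp<\frac1{k+1},\qquad\omega_J(g)>j\,k^{-1-1/j}.$$
This set is open. To see that it is dense, first perturb $\varphi$ slightly so that it vanishes on an interval $J$ at one of its zeros. Then add two bumps as above, of small fixed height $\eta$ and width $c/k$. For small $c$ and large $k$ both inequalities hold.

The space $X$ is an open subset of a closed subset of $C^d[0,1]$, so Baire's theorem applies. The dense $G_\delta$ set $\bigcap_jU_j$ has the stated property. □
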